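# A short proof of the Olive–Hawkins bound for elemental fits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elemental fit is the exact fit of a regression with $p$ coefficients to $p$ of the $n$ cases. Olive and Hawkins (2007) showed that the elemental fit nearest to the true coefficient vector is within $O_P(n^{-1})$ of it. They assume iid errors, independent of the predictors, with a density that is positive and continuous near zero, and that a fixed positive proportion of the elemental design matrices have uniformly bounded inverses. This note gives a short proof under the same assumptions. The proof uses no limit theorem and yields an explicit finite sample bound.

**KEY WORDS:** Basic Resampling; Elemental Set; Multiple Exposure; Robust Regression.

## 1 Introduction

Let the cases $(\boldsymbol{x}_i^T,y_i)$, $i=1,\dots,n$, follow the linear model

$$\boldsymbol{Y}=\boldsymbol{X}\boldsymbol{\beta}+\boldsymbol{e}, \tag{1}$$

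where the $n\times p$ matrix $\boldsymbol{X}$ has rows $\boldsymbol{x}_i^T$ and $p$ is fixed. An *elemental set* is a set $J$ of $p$ cases, so there are $C(n,p)=\binom np$ of them. When the corresponding $p\times p$ submatrix $\boldsymbol{X}_J$ is nonsingular, $J$ has the *elemental fit* $\boldsymbol{b}_J=\boldsymbol{X}_J^{-1}\boldsymbol{Y}_J$.

High breakdown estimators are often approximated by searching elemental fits (Rousseeuw 1984; Hawkins 1993). Whatever criterion guides the search, the fit it selects can be no closer to $\boldsymbol{\beta}$ than

$$\boldsymbol{b}_{o,n}=\operatorname{argmin}_{\boldsymbol{b}_J}\|\boldsymbol{b}_J-\boldsymbol{\beta}\|, \tag{2}$$

where the minimum is over the fits examined. If there are none, the distance is taken to be infinite. Vectors have the Euclidean norm and matrices the induced norm.

Hawkins and Olive (2002) studied how the number of sets examined limits the accuracy of $\boldsymbol{b}_{o,n}$. For a search of all elemental sets, Olive and Hawkins (2007, Theorem 1) obtained $\|\boldsymbol{b}_{o,n}-\boldsymbol{\beta}\|=O_P(n^{-1})$ under assumptions (A1) and (A2) below. Their proof, the only earlier one known to me, takes a Poisson limit for the number of errors of order $1/n$. It then asserts that the sets formed from those cases inherit the proportion in (A2), a step that needs further argument.

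The proof given here avoids both steps. If each case is picked with probability $1/n$, there is a chance, bounded away from zero, that the picked cases are *exactly* one of the sets counted in (A2). The cases with small errors can be taken to contain $m$ independent such picks, so the chance of failure decreases geometrically in $m$.

The use of cases with small errors and inequality (3) below are due to Olive and Hawkins. Taking a union of independent random sets is known in random graph theory as multiple exposure or sprinkling. It gives the usual proof of the threshold theorem of Bollobás and Thomason (1987); see Krivelevich (2026, Propositions 1.5.1 and 1.6.7). The contribution of this note is to apply that device to elemental sets. Section 2 proves the theorem from first principles and then deduces two corollaries.

## 2 Elemental sets with small errors

Fix $B>0$, and call an elemental set $J$ *stable* if $\boldsymbol{X}_J$ is nonsingular and $\|\boldsymbol{X}_J^{-1}\|\le B$. If $J$ is stable and $|e_i|\le t$ for all $i\in J$, then

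$$\|\boldsymbol{b}_J-\boldsymbol{\beta}\|=\|\boldsymbol{X}_J^{-1}\boldsymbol{e}_J\|\le B\sqrt p\;t. \tag{3}$$

The assumptions are those of Olive and Hawkins.

(A1) The $e_i$ are iid and independent of $\boldsymbol{X}$, and their density $f$ is continuous and positive near zero.

(A2) For some constants $B,\tau>0$ and all large $n$, at least $\tau\,C(n,p)$ elemental sets are stable.

If the predictors are random, (A2) need only hold with probability tending to one. As in the original proof, $\tau$ does not depend on $n$. Under (A1), $P(|e_i|\le t)/t\to 2f(0)$ as $t\downarrow0$, so there are constants $c,t_0>0$ with

$$P(|e_i|\le t\mid\boldsymbol{X})\ge ct\qquad\text{for }0<t\le t_0. \tag{4}$$

**Theorem 1.** *If (A1) and (A2) hold and every elemental set is examined, then $\|\boldsymbol{b}_{o,n}-\boldsymbol{\beta}\|=O_P(n^{-1})$. More precisely, let $\gamma=\tau/(3p^p)$. If $n>p$ and $\boldsymbol{X}$ has at least $\tau\,C(n,p)$ stable sets, then for every positive integer $m\le ct_0n$,*

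$$P\left(\|\boldsymbol{b}_{o,n}-\boldsymbol{\beta}\|>\frac{B\sqrt p\;m}{cn}\;\Big|\;\boldsymbol{X}\right)\le(1-\gamma)^m. \tag{5}$$

**Proof.** Condition on $\boldsymbol{X}$. Let $T_1,\dots,T_m$ be independent random sets, each including every case independently with probability $1/n$. Since $C(n,p)\ge(n/p)^p$ and $(1-1/n)^{n-1}>1/3$,

$$P(T_j\text{ is a stable set})\ \ge\ \tau\,C(n,p)\,n^{-p}(1-1/n)^{n-p}\ \ge\ \gamma .$$

Hence $T=T_1\cup\dots\cup T_m$ contains no stable set with probability at most $(1-\gamma)^m$.

The set $T$ includes the cases independently, each with some probability $q\le m/n$. By (4), the set $S=\{i:|e_i|\le m/(cn)\}$ includes them independently with probabilities $q_i\ge m/n$. Keeping each $i\in S$ independently with probability $q/q_i$ gives a subset of $S$ distributed as $T$. Therefore

$$P(S\text{ contains no stable set})\le(1-\gamma)^m. \tag{6}$$

Now (3) gives (5). The right side of (5) does not depend on $n$ and is arbitrarily small for large $m$, which gives the $O_P(n^{-1})$ bound. QED

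This proof applies (A2) only to the collection of all elemental sets. The original proof applies it to the $C(k,p)$ sets formed from $k$ cases with small errors, stating that the stable proportion among them exceeds $\tau$. That need not be so. Take $p=B=1$, with half of the $x_i$ equal to 1 and half equal to 0, so that $\tau=1/2$. By symmetry, the stable proportion among the $k$ cases with the smallest absolute errors exceeds $\tau$ with probability at most $1/2$, for every $k$. The step can be repaired because one stable set is enough, but the existence of that set must then be proved in addition to the Poisson limit. Inequality (6) does the work of both.

The proof of (6) applies to any random set that includes the cases independently with probabilities at least $m/n$. Thus the errors need not be identically distributed: (4) and independence given $\boldsymbol{X}$ suffice. The same observation gives the bound of Olive and Hawkins (2007, Corollary 2) for the basic resampling algorithm. The deduction uses a standard sampling argument, of the kind used for supersaturation by Erdős and Simonovits (1983).

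**Corollary 2.** *Assume (A1) and (A2), and let $H_n\to\infty$ with $H_n\le n$. If $K_n=H_n^p$ elemental sets are drawn uniformly, independently of each other and of the data, then $\|\boldsymbol{b}_{o,n}-\boldsymbol{\beta}\|=O_P(K_n^{-1/p})$.*

**Proof.** Condition on $\boldsymbol{X}$, fix a positive integer $m$, and take $n$ large. Let $N$ be the number of stable sets contained in $S=\{i:|e_i|\le m^2/(cH_n)\}$. Keep each member of $S$ independently with probability $r=H_n/(mn)$. By (4), the resulting set includes each case with probability at least $m/n$, so it satisfies (6). Given $S$, it contains a stable set with probability at most $Nr^p$. Hence

$$\tfrac12\,P(Nr^p\le 1/2)\le(1-\gamma)^m.$$

If $Nr^p>1/2$, each draw is one of the $N$ sets with probability at least $N/n^p>m^p/(2K_n)$. By (3),

$$P\left(\|\boldsymbol{b}_{o,n}-\boldsymbol{\beta}\|>\frac{B\sqrt p\;m^2}{cH_n}\;\Big|\;\boldsymbol{X}\right)\le2(1-\gamma)^m+\exp(-m^p/2),$$

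and the right side tends to zero as $m\to\infty$. QED

Olive and Hawkins (2007, Corollary 4 and Theorem 5) also treat designs that put mass in the corner regions of a pyramid. Their example is iid nontrivial predictors with an everywhere positive density. The last result covers that example, for a search of all elemental sets, without the pyramid.

**Corollary 3.** *Assume (A1). Suppose that the $\boldsymbol{x}_i$ are iid, that $\boldsymbol{x}_1,\dots,\boldsymbol{x}_p$ are linearly independent with positive probability, and that every elemental set is examined. Then $\|\boldsymbol{b}_{o,n}-\boldsymbol{\beta}\|=O_P(n^{-1})$. If $f$ is continuous and positive on the whole line, then for each fixed vector $\boldsymbol{a}$, the elemental fit nearest to $\boldsymbol{a}$ is within $O_P(n^{-1})$ of $\boldsymbol{a}$.*

**Proof.** Count $J$ as stable only if, in addition, $\|\boldsymbol{x}_i\|\le B$ for all $i\in J$. For $B$ large, a given set is stable with probability $\theta>0$. The proportion of stable sets has mean $\theta$. Its variance is $O(n^{-1})$, because disjoint sets are independent and only a fraction $O(n^{-1})$ of the pairs of sets overlap. By Chebyshev's inequality, (A2) holds for $\tau=\theta/2$ with probability tending to one, and Theorem 1 gives the first claim.

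For the second claim, replace $\boldsymbol{\beta}$ by $\boldsymbol{a}$ and $e_i$ by $y_i-\boldsymbol{x}_i^T\boldsymbol{a}=e_i-\boldsymbol{x}_i^T(\boldsymbol{a}-\boldsymbol{\beta})$. These residuals are independent given $\boldsymbol{X}$. When $\|\boldsymbol{x}_i\|\le B$, they satisfy (4) with $t_0=1$ and

$$c=\min\{f(u):|u|\le B\|\boldsymbol{a}-\boldsymbol{\beta}\|+1\}>0.$$

The other cases belong to no stable set, so they may all be added to $S$. The proof of Theorem 1 now applies. QED
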